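\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,times,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{defn}[thm]{Definition}
\newcommand{\zo}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbf{E}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Seal}{\mathsf{Seal}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Sim}{\mathsf{Sim}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Eval}{\mathsf{Eval}}
\newcommand{\Obf}{\mathsf{Obf}}

\title{Separating Noise-Tolerant Learning from Efficient Statistical Query Learning over the Uniform Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

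\begin{abstract}
A statistical query (SQ) algorithm sees its data only through approximate expectations of functions of its choice. Kearns (1993) proved that an efficient SQ learner yields an efficient learner that tolerates random classification noise of any rate $\eta<1/2$, and asked whether the converse holds. The known separations either take time superpolynomial in $1/(1-2\eta)$ (Blum, Kalai and Wasserman, 2003) or disappear when the SQ learner knows the marginal distribution or can draw unlabeled examples (Feldman, 2017).

We answer the question in the negative with neither restriction, assuming the hardness of learning with errors. We construct a class of polynomial-size circuits that is PAC learnable with noise over \emph{every} distribution in time $\poly(n,1/\eps,1/(1-2\eta))$, and on which every polynomial-time SQ algorithm has error $1/2-o(1)$ over the \emph{uniform} distribution. This remains true when each query may depend on $n^{o(1)}$ noiseless examples. With subexponentially secure primitives the lower bound is $n^{\Omega(\log n/\log\log n)}$, and it is $2^{n^{\Omega(1)}}$ if the noise-tolerant learner is only required to work over the uniform distribution. The lower bounds concern running time: our classes have polynomial query complexity.
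\end{abstract}

\section{Introduction}
In the statistical query (SQ) model of Kearns \cite{Kea98} a learner does not receive examples. It submits a bounded function of a labeled example and is told the expectation of that function up to an additive tolerance. Kearns proposed the model as a tool for learning with random classification noise \cite{AL88}, where each label is flipped independently with probability $\eta<1/2$. He showed that the expectations can be estimated from noisy examples. An efficient SQ learner therefore gives a noise-tolerant learner whose running time is polynomial in $1/(1-2\eta)$.

Nearly all known noise-tolerant learners can be obtained in this way. The standard example of an efficient algorithm outside the model is Gaussian elimination, and it breaks down under noise. Kearns asked whether this is a general law: can every class that is efficiently learnable with classification noise also be learned efficiently from statistical queries? A positive answer would mean that nothing is lost by designing all noise-tolerant learners in the SQ model.

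\subsection{Prior work}
Two partial answers are known. Blum, Kalai and Wasserman \cite{BKW03} learn parities of the first $O(\log n\log\log n)$ variables in polynomial time for every constant $\eta<1/2$. This class has SQ complexity $n^{\Omega(\log\log n)}$ over the uniform distribution \cite{BFJ94}. Their running time is superpolynomial in $1/(1-2\eta)$, however, and they point out that they cannot handle $\eta=1/2-n^{-c}$ for any constant $c>0$. So their learner does not have the guarantee that Kearns's simulation provides.

Feldman \cite{Fel17}, as an application of his characterization of SQ complexity, showed that lines in a finite plane are exponentially hard for distribution-independent SQ learning. They are learnable with noise in time polynomial in $1/(1-2\eta)$. Here the hardness comes from the unknown marginal distribution. Lines are easy for an SQ learner that knows the marginal, and also in the \emph{hybrid} model, where the learner may draw unlabeled examples. Feldman left open whether a separation with polynomial dependence on the noise exists in these settings \cite[Sec.~7.3]{Fel17}.

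Both lower bounds are information-theoretic. Computational lower bounds for SQ learning were first given by Feldman and Kanade \cite{FK12}, who exhibit classes of polynomial query complexity that have no efficient SQ learner unless $\mathrm{RP}=\mathrm{NP}$. Those classes are not known to be efficiently learnable with noise. Cryptography has long been used to separate learning models \cite{Blu94,DGR99}. The device of writing an auxiliary string into the labels of one part of the domain, which we use in Section~\ref{sec:uniform}, appears in \cite{DGR99,FK12}.

A related line of work uses algebraic decoding to give noise-tolerant algorithms that beat low-degree lower bounds \cite{HW21,BHJK25,BLRS26,Mao26}. Those algorithms decode one structured noisy object, such as a codeword or a graph. To our knowledge they do not give a concept class that is SQ-hard over a fixed distribution.

\subsection{Overview of results}
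We show that Kearns's question has a negative answer in the distribution-specific and hybrid models under the learning with errors (LWE) assumption. Our main result (Theorem~\ref{thm:main}) gives a single class of polynomial-size circuits on $\zo^n$ with two properties.
\begin{itemize}
\item It is PAC learnable with classification noise over every distribution, which need not be known, in time $\poly(n,1/\eps,1/(1-2\eta))$.
\item Every polynomial-time SQ algorithm has error $1/2-o(1)$ on it over the uniform distribution.
\end{itemize}
The lower bound holds for non-uniform algorithms, and for the $k$-wise queries of \cite{BKW03,FG17} with any $k=n^{o(1)}$. In comparison, the class of \cite{BKW03} is learnable with $k=O(\log n\log\log n)$. If our primitives are subexponentially secure, the lower bound is $n^{\Omega(\log n/\log\log n)}$. A simpler class, whose noise-tolerant learner works over the uniform distribution, gives a lower bound of $2^{n^{\Omega(1)}}$ (Theorem~\ref{thm:uniform}).

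\paragraph{Nature of the lower bound:}
Unlike the bounds of \cite{BKW03,Fel17}, ours are conditional and concern running time. With unlimited computation, polynomially many queries of inverse-polynomial tolerance suffice (Proposition~\ref{prop:query}). Thus a class can have both polynomial SQ complexity and an efficient noise-tolerant learner, and still have no efficient SQ learner. We do not settle whether an information-theoretic separation of the same kind exists.

The separation also holds if $\mathrm{NP}\subseteq\mathrm{BPP}$, since parities can then be learned with noise by minimizing disagreements \cite{AL88}. A positive answer to Kearns's question would therefore both prove $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and refute the LWE assumption.

\paragraph{Two secrets that hide each other:}
Our cryptographic tool is a \emph{box}, a public string with a secret content $\sigma$ and a secret combination $u$. Anyone who can write down a circuit $C$ with $C(\sigma)=u$ can open the box and obtain $\sigma$. If $u$ is random, the box by itself reveals nothing. Boxes are obtained by applying lockable obfuscation to the decryption circuit of a homomorphic encryption scheme. This combination is due to \cite{GKW17,WZ17}, and is used as a ``homomorphic trapdoor'' in zero-knowledge protocols \cite{BKP19}.

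Suppose that each label is one bit of an encoding of $u$, masked by a parity with key $\sigma$, and that the box is available to the learner. From noisy examples the learner builds the following circuit: given a key, remove the masks, take majority votes and decode. This circuit maps $\sigma$ to $u$, so it opens the box. The mask is removed from each label separately, so the noise never accumulates. On the other hand, a few labels carry no information about $u$ even when $\sigma$ is known. Given only these labels the box stays closed, so $\sigma$ stays hidden and the labels look random. A second-moment argument turns this into an SQ lower bound.

\paragraph{Arbitrary distributions:}
An adversarial distribution defeats this scheme in two ways. It can avoid the points that describe the box. It can also expose only a few bits of $u$, which leaves the learner with a noisy parity problem.

To deal with the second obstacle we let a point be a word of $d$ symbols over an alphabet of size $B$, and let its label be a sum of $d$ keyed terms, one for each position. The $i$-th key supplies the combination of a box that contains all later keys. We view the distribution as a weighted tree of prefixes. At the first level where some node has $t$ heavy children, the learner can open the corresponding box. The heavy part of the tree above that level is small enough to memorize. Learning then costs $\poly(Bt^d)$, while SQ algorithms need size $B^{\Omega(d)}$, and $t$ can be taken much smaller than $B$.

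To deal with the first obstacle we encode the boxes as a sparse set of \emph{forbidden} symbols, and make the target vanish on every word that contains one. Any $t$ allowed symbols determine the boxes up to a short list. So every distribution whose positive examples are too diverse to memorize also delivers the boxes.

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$. Logarithms are base $2$, and labels are added modulo $2$ except where we take expectations. We identify $\F_{2^m}$ with $\F_2^m$ using a representation computable in time $\poly(m)$.

\subsection{Learning with noise}
A concept class is a sequence $\C=(\C_n)$ of sets of functions $\zo^n\to\zo$. For a target $f\in\C_n$ and a distribution $P$, a noisy example is a pair $(x,y)$ in which $x\sim P$ and $y$ is $f(x)$ flipped independently with probability $\eta$. The learner is not told $\eta$. It is given a number $\gamma$ with $0<\gamma\le 1-2\eta$. With probability $1-\delta$ it must output a circuit $h$ whose \emph{error} $\Pr_{x\sim P}[h(x)\ne f(x)]$ is at most $\eps$. It is efficient if it runs in time $\poly(n,1/\eps,1/\gamma,\log(1/\delta))$.

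\subsection{Statistical queries}
All our lower bounds are over the uniform distribution. Let $D_f$ be the distribution of $(x,f(x))$ for uniform $x$, and write $D[\phi]$ for the expectation of $\phi$ under $D$.

\begin{defn}
A \emph{$k$-wise query} is a circuit computing a function $\phi:(\zo^n\times\zo)^k\to[-1,1]$, with values written as binary fractions. A \emph{$k$-wise SQ algorithm of size $T$} is a randomized circuit of size at most $T$ with oracle gates. Each oracle gate receives the description of a query, and the output is the description of a hypothesis circuit. An oracle is \emph{valid for $f$} if it answers every query $\phi$ with a number, given to $\lceil\log T\rceil+3$ binary places, that is within $1/T$ of $D_f^k[\phi]$.
\end{defn}

For $k=1$ and polynomial $T$ this covers every efficient SQ learner run with a fixed error parameter. It also covers the hybrid model, since an algorithm can generate uniform unlabeled examples by itself.

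We say that $k$-wise SQ algorithms of size $T(n)$ \emph{have error at least $\eps(n)$ on $\C$} if for every such algorithm there are $f\in\C_n$ and a valid oracle for which, with probability $1-o(1)$, the hypothesis has error at least $\eps(n)$ over the uniform distribution.

\subsection{Cryptographic primitives}
Let $\lambda$ be a security parameter. Two distributions indexed by $\lambda$ are \emph{$S$-indistinguishable} if, for all large $\lambda$, no circuit of size $S(\lambda)$ distinguishes them with advantage above $1/S(\lambda)$. A primitive is \emph{polynomially secure} if its security property holds for every polynomial $S$. It is \emph{subexponentially secure} if the property holds for $S=2^{\lambda^\alpha}$, for some constant $\alpha\in(0,1]$.

By the \emph{LWE assumption} we mean that decisional learning with errors \cite{Reg09}, with a subexponential modulus-to-noise ratio, is hard for polynomial-size circuits. We use it only through the following fact. Call a circuit $C:\zo^{3\lambda^2}\to\zo^\lambda$ \emph{shallow} if it has fan-in two and depth at most $\lambda^2$. Its size is not restricted.

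\begin{fact}\label{fact:crypto}
Under the LWE assumption the following primitives exist, run in polynomial time and are polynomially secure.
\begin{enumerate}
\item \emph{Leveled homomorphic encryption \cite{BGV12,GSW13}.} Let $(pk,sk)$ be a key pair, let $ct$ be an encryption of $\sigma\in\zo^{3\lambda^2}$ and let $C$ be shallow. Then $\Eval(pk,C,ct)$ is a string of a fixed length $\poly(\lambda)$, and $\Dec_{sk}$ maps it to $C(\sigma)$. For every $\sigma$, the pairs $(pk,\Enc_{pk}(\sigma))$ and $(pk,\Enc_{pk}(0^{3\lambda^2}))$ are indistinguishable.
\item \emph{Lockable obfuscation \cite{GKW17,WZ17}, with perfect correctness \cite{GKVW20}.} Let $\Pi$ be a circuit of size $\poly(\lambda)$ with $\lambda$ outputs, let $u\in\zo^\lambda$ and let $\sigma\in\zo^{3\lambda^2}$. Then $\Obf(\Pi,u,\sigma)$ is a program that on input $z$ returns $\sigma$ if $\Pi(z)=u$, and $\bot$ otherwise. For every $\Pi$ and $\sigma$, and uniformly random $u$, this program is indistinguishable from the output of a simulator that is given only $\lambda$ and the size parameters of $\Pi$.
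\end{enumerate}
\end{fact}

Our quantitative bounds assume that these two primitives are subexponentially secure. The usual instantiation is by the same constructions under subexponential hardness of LWE.

\section{Boxes and hidden labels}
This section sets up the two tools that are common to both separations.

\subsection{Boxes}
\begin{lem}\label{lem:box}
The primitives of Fact~\ref{fact:crypto} give polynomial-time algorithms $\Seal$, $\Open$, $\Sim$ and a polynomial $\ell(\lambda)\ge\lambda^2$ with the following properties.
\begin{enumerate}
\item For a \emph{combination} $u\in\zo^\lambda$ and a \emph{content} $\sigma\in\zo^{3\lambda^2}$, the randomized algorithm $\Seal(u,\sigma)$ outputs a \emph{box} $\Lambda\in\zo^{\ell(\lambda)}$. For every shallow $C$, $\Open(\Lambda,C)$ equals $\sigma$ if $C(\sigma)=u$, and $\bot$ otherwise.
\item If both primitives are secure with bound $2S$, then for every $\sigma$ and uniformly random $u$, $\Seal(u,\sigma)$ is $S$-indistinguishable from $\Sim(1^\lambda)$. We then call the boxes \emph{$S$-secure}.
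\end{enumerate}
\end{lem}
\begin{proof}
$\Seal$ generates fresh keys and outputs $pk$, the ciphertext $ct=\Enc_{pk}(\sigma)$ and the program $\Obf(\Dec_{sk},u,\sigma)$, padded to a fixed length. $\Open$ runs the program on $\Eval(pk,C,ct)$. The first property follows from the correctness of the two primitives.

For the second, fix $pk$, $sk$ and $ct$. Since $u$ is uniform and independent of them, we may replace the program by a simulated one. The secret key is now unused, so we may replace $ct$ by an encryption of zeros. The resulting distribution does not depend on $\sigma$, and we take it as $\Sim(1^\lambda)$.
\end{proof}

Shorter contents are padded with zeros. We run $\Open$ with a clock, so it takes polynomial time on malformed boxes too. Note that the length of a box does not depend on the size of the circuit used to open it. This is what lets one box serve for all noise rates.

\subsection{A lower bound from hidden labels}
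Our targets are built from a random function $g:\zo^n\to\zo$ and a correlated string $H$ of length at most $n$, called the \emph{hint}.

\begin{defn}
The random pair $(H,g)$ is \emph{$(S,r,\nu)$-hidden} if no circuit of size $S$ distinguishes
\[
\big(H,(x^j,g(x^j))_{j\in[r]}\big)\quad\text{from}\quad\big(H,(x^j,y^j)_{j\in[r]}\big)
\]
with advantage above $\nu$. Here the points $x^j$ and the bits $y^j$ are uniform and independent of each other and of $(H,g)$.
\end{defn}

The target is obtained by overwriting $g$ on a small set determined by the hint. Fix a $\poly(n)$-time algorithm that, given $H$ and $x$, outputs $p_H(x)\in\{0,1,*\}$. Let $f(x)=g(x)$ if $p_H(x)=*$, and $f(x)=p_H(x)$ otherwise.

\begin{lem}\label{lem:sq}
There is a constant $c$, depending only on the algorithm for $p_H$, for which the following holds. Let $k\le n\le T$. Suppose that $\Pr_x[p_H(x)\neq *]\le\rho$ for every $H$, and that $(H,g)$ is $(T^c,2k,\nu)$-hidden. Then for every $k$-wise SQ algorithm of size $T$ there are a target $f$ in the support and a valid oracle for which, with probability at least $1-64T^3\nu-1/T$, the hypothesis has error at least
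\[
\frac{1-\rho}{2}-\frac1{2T}.
\]
\end{lem}
\begin{proof}
Let $\pi$ be the map that replaces the label of an example $(x,y)$ by $p_H(x)$ whenever $p_H(x)\ne *$. It sends a uniform example labeled by $g$ to a sample from $D_f$. Let $D_H$ be the image under $\pi$ of a uniform example with a uniform label. This reference distribution can be sampled efficiently given $H$.

We simulate the algorithm using only $H$. Each query $\phi$ is answered with a rounded empirical estimate of $D_H^k[\phi]$ from $O(T^2\log T)$ samples. With probability at least $1-1/T$, all estimates are accurate to within $1/(2T)$. Let $\phi_1,\dots,\phi_T$ be the queries, padded with zero queries if necessary, and let $h$ be the output. Let $\phi_{T+1}$ be the indicator that $h$ misclassifies the first of its $k$ examples. Put
\[
\Delta_j=D_f^k[\phi_j]-D_H^k[\phi_j].
\]

We claim that $\E[\Delta_j^2]\le8\nu$ for each $j$. Consider a distinguisher that receives $H$ and two blocks $e_1,e_2$ of $k$ labeled examples. It runs the simulation to obtain $\phi_j$, draws $e_1',e_2'$ independently from $D_H^k$, and computes
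\[
\psi_i=\tfrac12\big(\phi_j(\pi(e_i))-\phi_j(e_i')\big)\in[-1,1],\qquad i=1,2.
\]
It accepts with probability $(1+\psi_1\psi_2)/2$. Its size is at most $T^c$ for a suitable $c$. Given $H$, $g$ and the coins of the simulation, $\psi_1$ and $\psi_2$ are independent. Each has mean $\Delta_j/2$ if the labels come from $g$, and mean $0$ if they are uniform. The advantage is therefore $\E[\Delta_j^2]/8$. The coins of a distinguisher can be fixed without decreasing its advantage, so the claim follows.

By Markov's inequality and a union bound, $|\Delta_j|\le1/(2T)$ for all $j$, except with probability $(T+1)\cdot32T^2\nu\le64T^3\nu$. Suppose that this holds and that all estimates are accurate. Then all simulated answers are valid for $f$. Moreover $D_H^k[\phi_{T+1}]\ge(1-\rho)/2$, so $h$ has the stated error.

Finally, consider the oracle that returns the simulated answer when it is valid for $f$, and some valid answer otherwise. On the event above it produces the same run as the simulation. By averaging we can fix $H$, $g$ and the coins of this oracle.
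\end{proof}

\section{Separation for distribution-specific learning}\label{sec:uniform}
We begin with the case in which the noise-tolerant learner also works over the uniform distribution. It contains the cryptographic idea and gives the larger gap.

For large $n$, let $\lambda$ be the largest power of two with $\ell=\ell(\lambda)\le n$. Then $n^{\Omega(1)}\le\lambda\le\sqrt n$. Let $K=2^{\lceil2\log n\rceil}$. Read an initial segment of $x\in\zo^n$ as a triple $(a,j,z)$ with $a\in[K]$, $j\in[\lambda]^2$ and $z\in\F_2^\lambda$.

A concept is specified by a key $s\in\F_2^\lambda$, a matrix $V\in\F_2^{\lambda\times\lambda}$ and a box $H=\Seal(u,s)$, where $u$ is the vector of row sums of $V$. Define
\[
g(x)=\ip{s}{z}+V_j,\qquad
f(x)=\begin{cases}H_a&\text{if }a\le\ell,\\ g(x)&\text{otherwise.}\end{cases}
\]
Let $\C^{\mathrm{unif}}_n$ consist of all such $f$.

\begin{thm}\label{thm:uniform}
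Under the LWE assumption the class $\C^{\mathrm{unif}}$ has the following properties.
\begin{enumerate}
\item For some constant $c'>0$, every $k\le n^{c'}$ and every polynomial $T\ge n$, $k$-wise SQ algorithms of size $T$ have error at least $1/2-1/n$ on it. If the primitives are subexponentially secure, this holds for some $T=2^{n^{\Omega(1)}}$.
\item It can be learned with zero error from noisy uniform examples in time $\poly(n,1/\gamma,\log(1/\delta))$.
\end{enumerate}
\end{thm}
\begin{proof}
For the lower bound, choose $s$ and $V$ uniformly and let $r=2k\le\lambda/2$. The $z$-parts of $r$ uniform points are linearly independent except with probability $2^{r-\lambda}\le2^{-\lambda/2}$. Fix such points. Their $g$-labels involve fewer than $\lambda$ entries of $V$, so every row has an entry that is not involved. Hence $u$ is uniform given $s$ and the labels. If the boxes are $S$-secure, replacing $H$ by $\Sim(1^\lambda)$ changes the acceptance probability of a circuit of size $S$ by at most $1/S$.

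After this replacement $s$ appears only in the labels, and it makes them uniform and independent. The same replacement can be made in the experiment with uniform labels, and it leads to the same distribution. Thus $(H,g)$ is $(S,r,2/S+2^{-\lambda/2})$-hidden.

Apply Lemma~\ref{lem:sq} with $p_H(x)=H_a$ for $a\le\ell$ and $p_H(x)=*$ otherwise, so that $\rho=\ell/K\le1/n$. The conclusion follows whenever $S\ge T^{c+4}$ and $2^{\lambda/2}\ge T^4$. This covers both claims about $T$.

For the upper bound, suppose first that $\gamma\ge2^{-\lambda}$. Let $M=O(\gamma^{-2}\log n)$ be a sufficiently large odd integer. From $M\cdot\poly(n)$ examples, collect a group of $M$ examples for each $a\le\ell$, and a group of $M$ examples with $a>\ell$ for each $j$. With probability at least $9/10$, all groups are filled and fewer than half of the labels in each are flipped. The majority labels of the groups of the first kind then spell out $H$.

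For a candidate key $\sigma$, let $V_j(\sigma)$ be the majority of the bits $y+\ip{\sigma}{z}$ over the group of $j$. Let $C(\sigma)$ be the vector of row sums of $V(\sigma)$. With the examples hardwired, $C$ is a circuit of size $\poly(\lambda,M)$ and depth $O(\log\lambda+\log M)=O(\lambda)$, so it is shallow. We have $V(s)=V$ and hence $C(s)=u$. Therefore $\Open(H,C)$ returns $s$, and the learner then computes $V=V(s)$.

If $\gamma<2^{-\lambda}$, there are at most $\lambda^2/\gamma$ pairs $(j,z)$. The learner finds $H$, and the value of $g$ on each pair, by majority votes. In both cases the pointwise majority of $O(\log(1/\delta))$ independent runs equals $f$ with probability $1-\delta$.
\end{proof}

\section{Separation for distribution-independent learning}\label{sec:general}
We now prove the main result, in which the noise-tolerant learner must handle every distribution.

\begin{thm}\label{thm:main}
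Under the LWE assumption there is a class $\C$ of polynomial-size circuits with the following properties.
\begin{enumerate}
\item For every $k=n^{o(1)}$ and every polynomial $T$, $k$-wise SQ algorithms of size $T$ have error at least $1/2-o(1)$ on $\C$ over the uniform distribution. If the primitives are subexponentially secure, this holds for $k=1$ and some $T=n^{\Omega(\log n/\log\log n)}$.
\item A single algorithm PAC learns $\C$ with classification noise over every distribution in time $\poly(n,1/\eps,1/\gamma,\log(1/\delta))$.
\end{enumerate}
\end{thm}

\subsection{Encoding a hint by forbidden symbols}
We need to encode a string as a sparse set so that any sufficiently large set of non-members nearly determines the string. The number of non-members required must be polynomial in the length of the string, and so may be far smaller than the alphabet.

We use the extractors of Guruswami, Umans and Vadhan \cite[Thm.~1.5]{GUV09}, with error $1/4$ and output length half the entropy. They give the following.

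\begin{fact}\label{fact:guv}
There is a constant $c_0$ such that for all positive integers $p$ and $b\ge2p$ there is a function $\mathrm{Ext}:\zo^b\times[J]\to\zo^p$, computable in time $\poly(b)$ and with $J\le b^{c_0}$, for which every $Y\subseteq\zo^b$ of size at least $2^{2p}$ satisfies $|\mathrm{Ext}(Y\times[J])|\ge\frac34\cdot2^p$.
\end{fact}

\begin{lem}\label{lem:avoid}
There is an integer constant $c_1\ge1$ for which the following holds. Let $L\ge\max\{b,2\}$, $B=2^b$ and $t=L^{c_1}$. One can assign to each $H\in\zo^L$ a set $Z(H)\subseteq\zo^b$ so that:
\begin{enumerate}
\item $|Z(H)|\le B/L$;
\item for every $Y\subseteq\zo^b$ with $|Y|\ge t$, the list $\mathcal L(Y)=\{H: Z(H)\cap Y=\emptyset\}$ has at most $t$ elements.
\end{enumerate}
Both $Z(H)$ and $\mathcal L(Y)$ can be computed in time $\poly(B,L)$.
\end{lem}
\begin{proof}
Let $R$ be the least power of two that is at least $L^{c_0+2}$, and let $Q$ be the least power of two that is at least $4LR$. Choose $c_1$ so that $t\ge Q^6$. If $B<t$ we take $Z(H)=\emptyset$. Otherwise let $\mathrm{Ext}$ be given by Fact~\ref{fact:guv} with $2^p=Q^3$, and identify its range with $\F_Q^3$.

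For a nonempty binary string $w$ of length at most $L$, let $q_w$ be the monic polynomial of degree $|w|$ whose other coefficients are the bits of $w$. For $\omega=(\omega_1,\omega_2,\omega_3)\in\F_Q^3$, let $\chi_\omega(w)$ be the first $\log R$ bits of $\omega_2\,q_w(\omega_1)+\omega_3$. For uniform $\omega$ each $\chi_\omega(w)$ is uniform. If $w\ne w'$, then $q_w(\omega_1)\ne q_{w'}(\omega_1)$ for all but at most $L$ values of $\omega_1$. For each such $\omega_1$ the values $\chi_\omega(w)$ and $\chi_\omega(w')$ are independent.

For each $w$ define
\[
Z_w=\{a\in\zo^b:\ \chi_{\mathrm{Ext}(a,j)}(w)=\xi_w\text{ for some }j\in[J]\},
\]
where $\xi_w$ is the first of the $R$ possible values that minimizes the size of this set. By averaging, $|Z_w|\le JB/R\le B/L^2$. Let $Z(H)$ be the union of $Z_w$ over the $L$ nonempty prefixes $w$ of $H$. This gives the first property.

Fix $Y$ with $|Y|\ge t$, and say that $w$ \emph{survives} if $Z_w\cap Y=\emptyset$. We claim that fewer than $4R$ strings survive. Otherwise take $4R$ of them, and let $X(\omega)$ count those for which $\chi_\omega(w)=\xi_w$. Then $\E[X]=4$, and any two of the indicators have covariance at most $L/(QR)$. By Chebyshev's inequality,
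\[
\Pr_\omega[X=0]\le\frac{4+(4R)^2L/(QR)}{16}=\frac14+\frac{RL}{Q}\le\frac12 .
\]
But $X$ vanishes on $\mathrm{Ext}(Y\times[J])$, which has density at least $3/4$. This contradiction proves the claim.

A string $H$ belongs to $\mathcal L(Y)$ exactly when all of its nonempty prefixes survive. We can therefore compute the list by extending surviving prefixes one bit at a time, keeping fewer than $4R\le t$ of them at each step.
\end{proof}

\subsection{The concept class}
For a security parameter $\lambda$ put
\[
\kappa=3\lambda,\qquad L=\lambda\,\ell(\lambda)+2\kappa^2,\qquad t=L^{c_1}.
\]
Thus $t$ is a fixed polynomial in $\lambda$, and $t\ge2\kappa$. Let $\lambda_0$ be a sufficiently large constant. Call a triple of positive integers $(\lambda,d,b)$ \emph{admissible for $n$} if, with $B=2^b$,
\[
\lambda\ge\lambda_0,\qquad db\le\lambda,\qquad Bt^d\le n .
\]
Fix such a triple and let $\Sigma=\zo^b$. Our functions depend only on the first $db$ input bits, which we read as a word $x=(x_1,\dots,x_d)\in\Sigma^d$.

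We regard $\Sigma$ as a subset of $\F_{2^\kappa}$. A polynomial $G$ of degree less than $2\kappa$ over this field then assigns a vector $G(a)\in\F_2^\kappa$ to each symbol. Call $G$ \emph{regular} if, for any $2\kappa$ distinct symbols, the corresponding vectors span a subspace of codimension at most $2b$.

\begin{lem}\label{lem:regular}
A uniformly random $G$ is regular with probability at least $1-2^{-\kappa}$.
\end{lem}
\begin{proof}
The values of $G$ at $2\kappa$ distinct symbols are independent and uniform. If their span has codimension above $2b$, then some $2b+1$ linearly independent vectors are orthogonal to all of them. A union bound over the symbols and these vectors bounds the probability of failure by
$2^{2\kappa b}\cdot2^{\kappa(2b+1)}\cdot2^{-2\kappa(2b+1)}=2^{-\kappa}$.
\end{proof}

\begin{defn}\label{def:class}
Take a regular $G$ and keys $s_1,\dots,s_d\in\F_2^\kappa$. Let $u_i$ be the first $\lambda$ bits of $s_i$, let $s_{>i}=(s_{i+1},\dots,s_d)$, and let
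\[
\Lambda_i=\Seal(u_i,s_{>i}).
\]
The hint is $H=(G,\Lambda_1,\dots,\Lambda_d)$, padded to length $L$. Its \emph{active set} is $A(H)=(\Sigma\setminus Z(H))^d$. Define
\[
g(x)=\sum_{i=1}^d\ip{s_i}{G(x_i)},\qquad
f(x)=\begin{cases}g(x)&\text{if }x\in A(H),\\0&\text{otherwise.}\end{cases}
\]
The class $\C_n$ consists of the zero function and all such $f$, over all admissible triples, regular $G$, keys and coins of $\Seal$.
\end{defn}

Each concept has a description of length $\poly(n)$, from which it can be evaluated in time $\poly(n)$.

\subsection{The lower bound}
Fix an admissible triple. Choose $G$ uniformly among regular polynomials, and choose the keys and the coins of $\Seal$ uniformly and independently. The order of the boxes matters in the next proof: the key $s_i$ is stored only in boxes that precede $\Lambda_i$.

\begin{lem}\label{lem:hidden}
If the boxes are $S$-secure and $r\le\lambda$, then for large $\lambda$ the pair $(H,g)$ is $(S,r,\nu)$-hidden with
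\[
\nu=\frac{2d}{S}+\frac{2d}{2^{\lambda}}+r\Big(\frac rB\Big)^d .
\]
\end{lem}
\begin{proof}
Let $x^1,\dots,x^r$ be the points, and let $Y_i$ be the set of symbols that occur in their $i$-th positions. Call the choice of $G$ and the points \emph{good} if:
\begin{enumerate}
\item[(a)] for each $i$, the projections of the vectors $G(a)$, $a\in Y_i$, to their last $2\lambda$ coordinates are linearly independent;
\item[(b)] each point has a position in which it differs from all the other points.
\end{enumerate}
For an unrestricted uniform $G$, condition (a) fails with probability at most $d\,2^{r-2\lambda}\le d\,2^{-\lambda}$. By Lemma~\ref{lem:regular}, conditioning on regularity at most doubles this probability. The positions are independent, so (b) fails with probability at most $r(r/B)^d$. It remains to bound the advantage by $2d/S$ for each fixed good choice.

Let $\tau_i=(\ip{s_i}{G(a)})_{a\in Y_i}$. By (a), the pair $(u_i,\tau_i)$ is uniformly distributed. The labels $g(x^j)$ are sums of entries of $\tau_1,\dots,\tau_d$. By (b), each label involves an entry that no other label involves. The labels are therefore uniform and mutually independent.

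For $0\le i\le d$, let the $i$-th hybrid be the real experiment with $\Lambda_1,\dots,\Lambda_i$ replaced by independent outputs of $\Sim(1^\lambda)$. Compare hybrids $i-1$ and $i$. The boxes before $\Lambda_i$ are simulated, and the boxes after it depend only on $s_{>i}$ and their own coins. Thus everything except $\Lambda_i$ depends on $s_i$ only through $\tau_i$. Fix $\tau_i$, all the other keys and all the other boxes. Then $u_i$ is still uniform and the content $s_{>i}$ is fixed. By Lemma~\ref{lem:box}, a circuit of size $S$ distinguishes the two hybrids with advantage at most $1/S$.

In hybrid $d$ all boxes are simulated, and the labels are uniform and independent of them. The same $d$ replacements lead from the experiment with uniform labels to this distribution. The total advantage is at most $2d/S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
We apply Lemma~\ref{lem:sq} with $p_H(x)=*$ on $A(H)$ and $p_H(x)=0$ elsewhere. By Lemma~\ref{lem:avoid}, $p_H$ is computable in time $\poly(n)$ given the triple, and we may take $\rho=d/L\le1/\lambda$. Let $c$ be the constant of Lemma~\ref{lem:sq}, which does not depend on the triple.

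Take $b=\lfloor\frac12\log n\rfloor$, so that $\sqrt n/2<B\le\sqrt n$, and put $T=n^{d/20}$. Suppose that $\lambda\to\infty$, that the triple is admissible, and that
\begin{equation}\label{eq:params}
d\ge20,\qquad 2k\le\min\{\lambda,n^{1/5}\},\qquad \min\{S(\lambda),2^\lambda\}\ge T^{c+5}.
\end{equation}
For large $n$ we have $2k/B\le n^{-1/4}$. Lemma~\ref{lem:hidden} with $r=2k$ then gives
\[
T^3\nu\le\frac{4d}{T^2}+n^{1-d/4+3d/20}\le\frac5n .
\]
So by Lemma~\ref{lem:sq}, $k$-wise SQ algorithms of size $T$ have error at least $1/2-o(1)$. It remains to choose $d$ and $\lambda$.

Under polynomial security, let $d\ge20$ be any constant and let $\lambda$ be the largest integer with $t^d\le\sqrt n$. Then $\lambda=n^{\Theta(1)}$, so $T$ is bounded by a polynomial in $\lambda$. For large $n$ the triple is admissible and \eqref{eq:params} holds. Since $d$ is arbitrary, this covers every polynomial size.

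Under subexponential security with exponent $\alpha$, let $\lambda=\lceil(\log n)^{3/\alpha}\rceil$ and
\[
d=\Big\lfloor\frac{\log n}{2\log t}\Big\rfloor=\Theta\Big(\frac{\log n}{\log\log n}\Big).
\]
Then $t^d\le\sqrt n$ and $db\le\log^2n\le\lambda$, so the triple is admissible. Also $2^\lambda\ge S(\lambda)\ge2^{\log^3n}$, while $T\le2^{\log^2n}$. Hence \eqref{eq:params} holds for large $n$.
\end{proof}

\subsection{Learning with noise}
The learner first produces a list of candidate hypotheses.

\begin{lem}\label{lem:list}
There is an algorithm that, given an admissible triple, $\eps$, $\gamma$ and access to labeled examples, always runs in time $\poly(n,1/\eps,1/\gamma)$ and outputs a list of circuits. If the examples are noisy examples of a concept with that triple, over any distribution $P$, then with probability at least $1/2$ some circuit on the list has error at most $\eps$.
\end{lem}
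\begin{proof}
If $1/(\eps\gamma)>B^d$, then the domain $\Sigma^d$ has fewer than $1/(\eps\gamma)$ points. Majority votes on $\poly(1/(\eps\gamma))$ examples then find the label of every point of mass at least $\eps/B^d$, which suffices. So assume that $1/(\eps\gamma)\le B^d\le2^\lambda$. Put
\[
\theta=\frac{\eps}{Bt^d},\qquad W=\frac1{\gamma\theta},\qquad m=\lceil W^5\rceil,
\]
and let $M$ be the least odd integer that is at least $W^3$. Note that $\lambda_0\le W\le n/(\eps\gamma)$ and $\log M=O(\lambda\log\lambda)$.

A \emph{prefix} is a word $v\in\Sigma^i$ with $0\le i\le d$. For $i<d$ its \emph{children} are the words $va$ with $a\in\Sigma$. We write $x_{\le i}$ for the prefix of $x$ of length $i$.

\paragraph{The algorithm:} Draw $m$ examples and perform the following steps.
\begin{enumerate}
\item \emph{Memorize.} Add to the list the function $h_0$ defined as follows. If a word $x$ occurs in at least $M$ examples, $h_0(x)$ is the majority of its first $M$ labels. Otherwise $h_0(x)=0$.

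\item \emph{Recover the hint.} For each multiple $\eta'\in[0,1/2]$ of $1/(8W)$, let $Y_{\eta'}$ be the set of symbols $a$ for which there is an $i\in[d]$ such that the empirical mean of the real number $\mathbf 1[x_i=a]\,(y-\eta')$ is at least $1/(2W)$. If $|Y_{\eta'}|\ge t$, perform Steps 3 and 4 for each string $H'=(G',\Lambda'_1,\dots,\Lambda'_d)$ in $\mathcal L(Y_{\eta'})$.

\item \emph{Open a box.} Call an example \emph{active} if its point lies in $A(H')$. Call a prefix \emph{popular} if at least $M$ active examples extend it. For a popular $v\in\Sigma^i$ and candidate keys $\sigma=(\sigma_{i+1},\dots,\sigma_d)$, let $\mu_v(\sigma)$ be the majority of the bits
\[
y+\sum_{j>i}\ip{\sigma_j}{G'(x_j)}
\]
over the first $M$ active examples $(x,y)$ that extend $v$.

For each $i\in[d]$ and each $v\in\Sigma^{i-1}$ with at least $2\kappa$ popular children, do the following. Let $va_1,\dots,va_{2\kappa}$ be the first $2\kappa$ of these children, and let $\Gamma$ be the matrix with rows $G'(a_1),\dots,G'(a_{2\kappa})$. Skip $v$ if $\dim\ker\Gamma>2b$. Otherwise compute a matrix $\Gamma^-$ with $\Gamma\Gamma^-\Gamma=\Gamma$. For each $\beta\in\F_2$ and $z\in\ker\Gamma$, form the circuit
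\[
C(\sigma)=\text{the first $\lambda$ bits of }\ \Gamma^-\big(\mu_{va_j}(\sigma)+\beta\big)_{j\in[2\kappa]}+z
\]
and run $\Open(\Lambda'_i,C)$.

\item \emph{Predict.} Whenever such a call returns keys $\sigma$, add to the list the function
\[
h(x)=\begin{cases}\mu_{x_{\le i}}(\sigma)+\sum_{j>i}\ip{\sigma_j}{G'(x_j)}&\text{if $x\in A(H')$ and $x_{\le i}$ is popular,}\\0&\text{otherwise.}\end{cases}
\]
\end{enumerate}

\paragraph{Running time:}
There are $O(W)$ values of $\eta'$ and at most $t$ hints for each. For each hint there are at most $dm$ prefixes $v$ to consider, and at most $2B^2$ pairs $(\beta,z)$ for each of them. Each circuit $C$ consists of an affine map, a layer of majorities and another affine map. It has size $\poly(M,\lambda)$ and depth $O(\log\lambda+\log M)=O(\lambda\log\lambda)$, so it is shallow for $\lambda\ge\lambda_0$. The total time is $\poly(W)$.

\paragraph{Properties of the sample:}
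Let the target be as in Definition~\ref{def:class}. Call a prefix $v$ \emph{heavy} if
\[
\Pr_{x\sim P}[x\text{ extends }v\text{ and }f(x)=1]\ge\theta,
\]
and \emph{light} otherwise. The parent of a heavy prefix is heavy. We use three events.
\begin{enumerate}
\item[(E1)] Every heavy prefix is extended by at least $M$ examples with $f(x)=1$.
\item[(E2)] For each word that occurs in at least $M$ examples, and for each prefix that is extended by at least $M$ examples from $A(H)$, fewer than half of the first $M$ such examples have flipped labels.
\item[(E3)] For all $i$ and $a$, the empirical mean of $\mathbf 1[x_i=a]\,(y-\eta)$ is within $1/(8W)$ of its expectation.
\end{enumerate}
There are at most $(d+1)/\theta$ heavy prefixes. For each, the expected count in (E1) is at least $m\theta\ge W^4\ge2M$, so the Chernoff bound applies. For (E2), condition on the points of the sample. This determines at most $(d+2)m$ groups of $M$ examples. By Hoeffding's inequality each group fails with probability at most $e^{-\gamma^2M/2}\le e^{-W/2}$. The same inequality handles the $dB$ means in (E3). Altogether the three events hold except with probability $\poly(W)e^{-\Omega(W)}\le1/2$. Assume from now on that they hold.

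\paragraph{The first branching level:}
Say that a prefix \emph{branches} if it has at least $t$ heavy children. Let $i$ be the least index for which some prefix of length $i-1$ branches, and let $i=d$ if no prefix branches. For each $j<i$ there are at most $(t-1)^j$ heavy prefixes of length $j$.

If $x_{\le i}$ is light, then the shortest light prefix of $x$ is either empty or a child of a heavy prefix of length less than $i$. There are at most $1+B\sum_{j<i}(t-1)^j\le Bt^d$ such prefixes. Hence
\begin{equation}\label{eq:light}
\Pr_{x\sim P}[f(x)=1\text{ and $x_{\le i}$ is light}]\le Bt^d\theta=\eps .
\end{equation}

Suppose that no prefix branches. By (E2), $h_0$ is correct on all words that occur at least $M$ times, and by (E1) these include all heavy words. Elsewhere $h_0$ is $0$. So it errs only on light positive words, and its error is at most $\eps$ by \eqref{eq:light}.

Suppose now that $v\in\Sigma^{i-1}$ branches. We first show that Step 2 finds $H$. For every position $j$ and symbol $a$,
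\[
\E\big[\mathbf 1[x_j=a]\,(y-\eta)\big]=(1-2\eta)\Pr[x_j=a\text{ and }f(x)=1].
\]
Take $\eta'$ within $1/(8W)$ of $\eta$. By (E3), the statistic in Step 2 is within $1/(4W)$ of the right-hand side. If $a\in Z(H)$, the right-hand side is $0$ for every $j$, so $a\notin Y_{\eta'}$. If $va$ is heavy, then for $j=i$ it is at least $\gamma\theta=1/W$, so $a\in Y_{\eta'}$. Thus $Y_{\eta'}$ has at least $t$ elements and avoids $Z(H)$, which means that $H\in\mathcal L(Y_{\eta'})$.

Consider Step 3 for $H'=H$. Points with $f(x)=1$ lie in $A(H)$, so by (E1) every heavy prefix is popular. On $A(H)$ we have $f=g$. By (E2), every popular $w\in\Sigma^i$ therefore satisfies
\begin{equation}\label{eq:mu}
\mu_w(s_{>i})=\sum_{j\le i}\ip{s_j}{G(w_j)} .
\end{equation}
The prefix $v$ has at least $t\ge2\kappa$ popular children, and it is not skipped because $G$ is regular. Take $\beta=\sum_{j<i}\ip{s_j}{G(v_j)}$. By \eqref{eq:mu},
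\[
\big(\mu_{va_j}(s_{>i})+\beta\big)_{j\in[2\kappa]}=\Gamma s_i .
\]
The vector $z=s_i+\Gamma^-\Gamma s_i$ lies in $\ker\Gamma$. For this pair $(\beta,z)$ we get $C(s_{>i})=u_i$, so $\Open(\Lambda_i,C)$ returns $s_{>i}$.

Let $h$ be the resulting hypothesis. It equals $f$ outside $A(H)$, where both vanish. By \eqref{eq:mu} it equals $f$ on every $x\in A(H)$ for which $x_{\le i}$ is popular. On the remaining points it is $0$. So it errs only on positive points for which $x_{\le i}$ is light, and its error is at most $\eps$ by \eqref{eq:light}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
There are at most $n^3$ admissible triples. For each, run the algorithm of Lemma~\ref{lem:list} with error parameter $\eps/2$, independently $\lceil\log(2/\delta)\rceil$ times. Add the zero function to the candidates. With probability at least $1-\delta/2$, one of the resulting $N$ candidates has error at most $\eps/2$.

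A hypothesis of error $e$ disagrees with a noisy label with probability $\eta+(1-2\eta)e$. With probability $1-\delta/2$, a fresh sample of size $O(\log(N/\delta)/(\eps\gamma)^2)$ estimates all these probabilities to within $\eps\gamma/4$. The candidate with the fewest disagreements then has error at most $\eps$.
\end{proof}

\subsection{Query complexity of the class}
Finally, we check that the obstacle for SQ algorithms is purely computational. In particular, Theorem~\ref{thm:main} could not have been obtained from a lower bound on the statistical dimensions of \cite{BFJ94,Fel17}.

\begin{prop}\label{prop:query}
With unlimited computation, $\C$ can be learned over every distribution from $\poly(n)$ ordinary statistical queries of tolerance $\eps/\poly(n)$.
\end{prop}
\begin{proof}
We can try all triples and estimate the error of each candidate with one query. So it suffices to produce, for the correct triple, polynomially many candidates of which one has error at most $\eps$, and then to rescale $\eps$.

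Estimate each probability $\Pr[x_i=a\text{ and }f(x)=1]$ to within $\eps/(4dB)$. Let $Y$ be the set of symbols for which some estimate exceeds this tolerance. Then $Y$ avoids $Z(H)$, and the positive points outside $Y^d$ have mass at most $\eps/2$.

If $|Y|<t$, then $|Y^d|\le n$. Estimate the positive mass of each word in $Y^d$ to within $\eps/(4n)$, and predict $1$ exactly where the estimate exceeds this tolerance. The error is at most $\eps$.

Otherwise $H\in\mathcal L(Y)$. For each hint on this list, try to open its first box with all $2^\lambda$ constant circuits, and keep the first content returned. For the true hint this is $s_{>1}$. It remains to find the $B$ bits $\ip{s_1}{G(a)}$. For each $a$, estimate to within $\eps/(2B)$ the probability that $x\in A(H)$, $x_1=a$ and $f(x)+\sum_{j>1}\ip{s_j}{G(x_j)}=1$. Set the bit to $1$ exactly when the estimate exceeds this tolerance. Each symbol contributes at most $\eps/B$ to the error.
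\end{proof}

\section{Conclusions}
Under a standard assumption, statistical queries do not capture efficient learning with classification noise. This is so even when the SQ learner is given the uniform distribution, and the noise-tolerant learner must handle all distributions and all noise rates. Our learners remove noise by ordinary majority votes. Their advantage is that they hold the individual examples, and so can take those votes under encryption.

Three questions remain. The first is whether a class of superpolynomial SQ dimension over a fixed distribution can be learned in time polynomial in $n$ and $1/(1-2\eta)$. Our results are consistent with a negative answer. The second is whether the gap in Theorem~\ref{thm:main} can be made as large as that in Theorem~\ref{thm:uniform}. The loss comes from memorizing up to $t^d$ prefixes, which is the price of ordering the boxes so that no combination is stored in its own box or a later one. The third is whether one-way functions alone suffice for a separation.

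\begin{thebibliography}{GKVW20}
\bibitem[AL88]{AL88} D.~Angluin and P.~Laird. Learning from noisy examples. \emph{Machine Learning}, 2(4):343--370, 1988.
\bibitem[BKP19]{BKP19} N.~Bitansky, D.~Khurana and O.~Paneth. Weak zero-knowledge beyond the black-box barrier. In \emph{STOC}, 2019.
\bibitem[BLRS26]{BLRS26} J.~B{\l}asiok, P.~Lou, A.~Rosen and M.~Sudan. Expanders meet Reed--Muller: easy instances of noisy $k$-XOR. arXiv:2604.04188, 2026.
\bibitem[Blu94]{Blu94} A.~Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. \emph{SIAM J. Comput.}, 23(5), 1994.
\bibitem[BFJ+94]{BFJ94} A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.
\bibitem[BKW03]{BKW03} A.~Blum, A.~Kalai and H.~Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. \emph{J. ACM}, 50(4):506--519, 2003.
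\bibitem[BGV12]{BGV12} Z.~Brakerski, C.~Gentry and V.~Vaikuntanathan. (Leveled) fully homomorphic encryption without bootstrapping. In \emph{ITCS}, 2012.
\bibitem[BHJK25]{BHJK25} R.-D.~Buhai, J.-T.~Hsieh, A.~Jain and P.~K.~Kothari. The quasi-polynomial low-degree conjecture is false. In \emph{FOCS}, 2025.
\bibitem[DGR99]{DGR99} S.~Decatur, O.~Goldreich and D.~Ron. Computational sample complexity. \emph{SIAM J. Comput.}, 29(3), 1999.
\bibitem[Fel17]{Fel17} V.~Feldman. A general characterization of the statistical query complexity. In \emph{COLT}, 2017. arXiv:1608.02198.
\bibitem[FG17]{FG17} V.~Feldman and B.~Ghazi. On the power of learning from $k$-wise queries. In \emph{ITCS}, 2017.
\bibitem[FK12]{FK12} V.~Feldman and V.~Kanade. Computational bounds on statistical query learning. In \emph{COLT}, 2012.
\bibitem[GSW13]{GSW13} C.~Gentry, A.~Sahai and B.~Waters. Homomorphic encryption from learning with errors: conceptually-simpler, asymptotically-faster, attribute-based. In \emph{CRYPTO}, 2013.
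\bibitem[GKVW20]{GKVW20} R.~Goyal, V.~Koppula, S.~Vusirikala and B.~Waters. On perfect correctness in (lockable) obfuscation. In \emph{TCC}, 2020.
\bibitem[GKW17]{GKW17} R.~Goyal, V.~Koppula and B.~Waters. Lockable obfuscation. In \emph{FOCS}, 2017.
\bibitem[GUV09]{GUV09} V.~Guruswami, C.~Umans and S.~Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM}, 56(4), 2009.
\bibitem[HW21]{HW21} J.~Holmgren and A.~S.~Wein. Counterexamples to the low-degree conjecture. In \emph{ITCS}, 2021.
\bibitem[Kea98]{Kea98} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6):983--1006, 1998. Preliminary version in \emph{STOC}, 1993.
\bibitem[Mao26]{Mao26} S.~Mao. The polynomial-time low-degree conjecture is false. arXiv:2607.20318, 2026.
\bibitem[Reg09]{Reg09} O.~Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56(6), 2009.
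\bibitem[WZ17]{WZ17} D.~Wichs and G.~Zirdelis. Obfuscating compute-and-compare programs under LWE. In \emph{FOCS}, 2017.
\end{thebibliography}

\end{document}
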